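# Conditional lower bounds for exact rank-one recovery in rational arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract** A sparse vector can be recovered exactly from incoherent or restricted isometric measurements with polynomially many arithmetic operations and comparisons. We ask whether the same is true of low-rank matrices, and obtain conditional negative answers already for $n\times n$ matrices of rank one and $O(n)$ measurements. Under the spherical section property, with any fixed constant, a strongly polynomial recovery algorithm would yield polynomial-size circuits that factor a non-negligible fraction of products of two primes. Under the restricted isometry property, with any fixed order and constant, recovery takes $\exp(\Omega((\log n/\log\log n)^2))$ operations if the Shub–Smale $\tau$-conjecture holds. These are worst-case bounds for algorithms that use $+,-,\times,\div$ and comparisons, without root extraction. The main tool is an unconditional estimate showing that a family of moment matrices has no dominant singular value.

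**Key words:** rank minimization, nuclear norm, restricted isometry, finite termination, strongly polynomial algorithms

**AMS 2020 Subject Classification:** 90C60, 68Q17, 90C22, 94A12

## 1 Introduction

Let $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^m$ be linear and let $b\in\mathbb R^m$. Our subject is the problem

$$\begin{array}{ll}\underset{X\in\mathbb R^{n\times n}}{\text{minimize}}&\operatorname{rank}X\\ \text{subject to}&\mathcal AX=b.\end{array}\tag{1.1}$$

Borwein and Luke [3] present (1.1) and $\ell_0$ minimization as two instances of one model. They seek algorithms that reach the exact solution in finitely many steps, and carry out this program for vectors. We give evidence that, with polynomially many rational operations, it cannot be carried out for matrices.

### 1.1 Sparse vectors

The dynamically rescaled descent method of [3] terminates at the sparsest solution under the mutual coherence condition. It contains orthogonal matching pursuit as a special case. Under a restricted isometry condition, orthogonal matching pursuit recovers a $k$-sparse vector in $O(k)$ iterations [17]. For normalized columns these methods need only rational operations and comparisons, and the number of operations is polynomial in the dimensions alone. The comparisons identify the support, after which a linear system gives the answer.

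### 1.2 Low-rank matrices

Two standard recovery conditions for (1.1) are the *spherical section property* [5]

$$\|H\|\le\delta\|H\|_*\quad\text{for all }H\in\ker\mathcal A,\tag{S}$$

and the *restricted isometry property* [15]

$$(1-\delta)\|Y\|^2\le\|\mathcal AY\|^2\le(1+\delta)\|Y\|^2\quad\text{whenever }\operatorname{rank}Y\le r.\tag{R}$$

Here $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_*$ the nuclear norm. With suitable constants, either condition makes nuclear norm minimization exact. Under (R) there are also greedy methods that converge geometrically [9]. These results do not bound the number of operations needed to reach the solution exactly.

Fix any $\delta\in(0,1)$ and $r\ge1$, and consider the exact recovery of a rank-one matrix from $O(n)$ measurements by rational operations and comparisons. We prove the following (Theorem 5.2 and Corollary 5.3).

- If factoring is hard, no algorithm with polynomial cost works for all operators satisfying (S).
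- If the $\tau$-conjecture holds, the cost is at least $\exp(n^{\Omega(1)})$ under (S), and at least $\exp(\Omega((\log n/\log\log n)^2))$ under (R).

The obstruction is not an irrational answer. For suitable constants, rational data have a rational solution, which can be computed in time polynomial in the bit lengths of the data and the solution (Remark 5.5).

Problem (1.1) is NP-hard in general, since it contains $\ell_0$ minimization [14]. See [13] for its completeness for the existential theory of the reals. Such results do not address operators for which the convex relaxation is exact. In the other direction, linear algebra finds a planted rank-one matrix in a generic subspace whose codimension is a large enough fraction of $n^2$ [10]. We know of no earlier superpolynomial lower bound, even a conditional one, under (S) or (R).

Our starting point is the problem of finding $c\in\mathbb R^d$ from $c_1^2,\dots,c_d^2$ and $c_1+\dots+c_d$. A short rational program for it gives a short program for a polynomial that vanishes at all $2^d$ signed sums. We write this problem as (1.1) by a moment lift [11], centered at a guess for $c$. The guess is a *free parameter*. We may take it to be accurate when verifying (S) or (R), and yet the resulting algebraic identity holds for every guess. Most of the work lies in showing that the kernel of the lifted system is far from all matrices of low rank.

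Several ideas are borrowed. Following a generic computation path is standard [2], and the link between many roots and factoring is due to Lipton [12]. Our kernel consists of knapsack pseudo-moments of the kind studied by Grigoriev [6]. Lemma 3.4 adapts the swap test arguments of Harrow and Montanaro [8]. The degree $\sqrt d$ that we use for (R) reflects the birthday effect exploited in [1].

### 1.3 Notation and hypotheses

An *arithmetic algorithm* consists of one computation tree for each input size. Starting from the entries of $(\mathcal A,b)$ and the constants $0,1$, it applies $+,-,\times,\div$ and branches on signs. Its *cost* is the largest number of steps taken on a valid input. We require correctness only on rational inputs, and we do not require uniformity. Strongly polynomial algorithms built from these operations are thus a special case.

A *program* is a sequence of operations $+,-,\times$ starting from $1$ and the variables. The least length of a program computing an integer polynomial $G$ is denoted $\tau(G)$. We use two hypotheses, separately.

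**Factoring hypothesis.** Let $p,q$ be independent uniformly random primes below $2^\ell$. Every polynomial-size circuit family finds a prime factor of $pq$ with probability $\ell^{-\omega(1)}$.

**The $\tau$-conjecture [16].** A nonzero $g\in\mathbb Z[t]$ has at most $(1+\tau(g))^{O(1)}$ distinct integer roots.

For $h\in(\mathbb C^d)^{\otimes j}$, we write $h(v_1,\dots,v_j)$ for the associated multilinear form and $h\cdot\psi$ for the bilinear pairing with a tensor $\psi$. The Hermitian inner product is $\langle\cdot,\cdot\rangle$, with norm $\|\cdot\|$. A tensor of order $2D$ is also a $d^D\times d^D$ matrix, with rows indexed by its first $D$ slots. The norms $\|h\|_{\rm op}$ and $\|h\|_*$ refer to this matrix. Finally,

$$\|h\|_{\sup}\equiv\max_{v\in\mathbb C^d,\ \|v\|=1}|h(v,\dots,v)|,\qquad \Xi(h)\equiv\min\{\|h\|_*,\ \sqrt d\,\|h\|\}.$$

## 2 Polynomials vanishing at all signed sums

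**Definition 2.1 (signed sum complexity)** *Let $\sigma(d)$ be the least value of $\tau(G)$ over all nonzero $G\in\mathbb Z[c_1,\dots,c_d,t]$ that vanish on each of the $2^d$ hyperplanes $t=\pm c_1\pm\dots\pm c_d$.*

We use three elementary facts. If $\tau(G)\le s$, then $G$ has degree at most $2^s$ and coefficients at most $2^{2^s}$ in absolute value. A nonzero polynomial of degree at most $N$ is nonzero at some point with coordinates in $\{0,\dots,N\}$. Each such coordinate has a program of length $O(\log(N+2))$.

**Proposition 2.2 (hardness of signed sums)**

(i) *The $\tau$-conjecture implies $\sigma(d)\ge2^{\Omega(d)}$.*

(ii) *The factoring hypothesis implies that $\sigma(d)$ is not bounded by a polynomial in $d$.*

*Proof.* Let $G$ attain $s=\sigma(d)$.

(i) Multiply a nonzero coefficient of $G$, viewed as a polynomial in $t$, by all differences of distinct signed sums. The product has degree at most $2^s+4^d$, so it is nonzero at an integer point $c$ with coordinates in $[0,2^s+4^d]$. Then $G(c,\cdot)$ is nonzero, has at least $2^d$ integer roots, and has a program of length $O(d(s+d))$. The claim follows.

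(ii) Suppose that $s\le d^{O(1)}$, and let $d$ be large. For a prime $p$, let $v(p)$ be the probability that $G$ vanishes at a uniform point of $\mathbb F_p^{d+1}$. Let $v_\ell$ be the mean of $v(p)$ over the primes below $2^\ell$.

**Small primes.** For odd $p$, the $2^{d-1}$ forms $t-c_1\pm c_2\pm\dots\pm c_d$ are uniform and pairwise independent. By Chebyshev's inequality, the probability that none vanishes is at most $p/2^{d-1}$. Hence $v(p)\ge7/8$ for odd $p<2^{d-4}$, and $v_{d-4}\ge3/4$.

**Large primes.** A fixed nonzero coefficient of $G$ has at most $2^s$ prime divisors. For every other prime, the Schwartz–Zippel lemma gives $v(p)\le2^s/p$. Thus at most $2^{s+4}$ primes have $v(p)>1/8$, and $v_L\le1/4$ for $L=3(s+d)$.

**The transition.** Some $\ell\in(d-4,L]$ therefore satisfies $v_{\ell-1}-v_\ell\ge1/(2L)$. Given $N=pq$, evaluate $G$ at a random point modulo $N$ and take the greatest common divisor with $N$. For $p\ne q$ this returns $p$ with probability $v(p)(1-v(q))\ge v(p)-v(q)$. The lower bound $v(p)-v(q)$ is trivially valid for $p=q$ as well.

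Now let $p,q$ be random primes below $2^\ell$. With probability at least $1/3$ we have $p<2^{\ell-1}$, and conditionally on this event the mean of $v(p)-v(q)$ is $v_{\ell-1}-v_\ell$. The success probability is thus at least $1/(6L)$, where $L\le\ell^{O(1)}$. Sampling the residues to negligible error and fixing the best random bits gives circuits of polynomial size. They succeed with inverse polynomial probability for infinitely many $\ell$, contrary to the hypothesis. ■

## 3 Tensors with no dominant singular value

The results of this section and the next are unconditional.

**Definition 3.1 (admissible tensors)** *Let $\mathcal Q$ be the complex span of the cubics*

$$w_i^2w_j-w_iw_j^2,\qquad w_j\,(w_1^2+\dots+w_d^2)\qquad(1\le i,j\le d).$$

*A symmetric tensor $h$ of order at least three is* admissible *if it annihilates $\mathcal Q$, that is, if $h_{iij\alpha}=h_{ijj\alpha}$ and $\sum_ih_{iij\alpha}=0$ for all values of the free indices.*

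Contracting slots of an admissible tensor with vectors preserves admissibility, as long as three slots remain. We first show that the cubics in $\mathcal Q$ have no approximate common zero on the unit sphere, with a constant independent of $d$.

**Lemma 3.2 (a separating cubic)** *For each unit vector $u\in\mathbb C^d$ there is $q\in\mathcal Q$ with $|q(u)|\ge1/256$ and*

$$q(w)=\sum_{\nu=1}^2(w^TC_\nu w)(g_\nu^Tw),$$

*where $C_\nu$ is diagonal, $\|C_\nu\|_{\rm op}\le1$ and $\|g_\nu\|\le1$.*

*Proof.* On the support of $u$, put $\pi_i=|u_i|^2$ and $\omega_i=\bar u_i/u_i$. Let $\theta>0$ be a median of $|u_i|$ under the probability $\pi$. The sets

$$I=\{i\mid|u_i|\ge\theta\},\qquad J=\{j\mid0<|u_j|\le\theta\}$$

cover the support, and each has mass at least $1/2$. Consider

$$q(w)=\Big(\sum_I\omega_iw_i^2\Big)\Big(\sum_J\bar u_jw_j\Big)-\Big(\sum_J\frac{\bar u_j}{\theta}w_j^2\Big)\Big(\sum_I\theta\omega_iw_i\Big).$$

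This cubic lies in $\mathcal Q$. It has the required form because $\theta^2|I|\le1$, and

$$q(u)=\sum_{I\times J}\pi_i\pi_j(1-u_j/u_i).$$

We are done unless $|q(u)|<1/256$, so assume this inequality.

For $0<|\zeta|\le1$ we have $|1-\zeta|^2\le2\operatorname{Re}(1-\zeta)$ and $|1-(\zeta/|\zeta|)^2|\le4|1-\zeta|$. Taking $\zeta=u_j/u_i$ gives $|\omega_i-\omega_j|^2\le32\operatorname{Re}(1-u_j/u_i)$ on $I\times J$. Let $\beta$ be the $\pi$-weighted mean of $\omega$ over $J$. Then

$$\begin{aligned}\frac18>\sum_{I\times J}\pi_i\pi_j|\omega_i-\omega_j|^2&=\pi(J)\sum_I\pi_i|\omega_i-\beta|^2+\pi(I)\sum_J\pi_j|\omega_j-\beta|^2\\&\ge\frac12\sum_i\pi_i|\omega_i-\beta|^2\ \ge\ \frac12\Big(1-\Big|\sum_i\pi_i\omega_i\Big|^2\Big).\end{aligned}$$

Since $\pi_i\omega_i=\bar u_i^2$, we get $|\sum_iu_i^2|>1/2$. The cubic $(w^Tw)(\bar u^Tw)$ now has the required properties. ■

**Lemma 3.3 (correlation with pure powers)** *If $h$ is admissible of order $2k+2$, with $k\ge1$, then*

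$$\|h\|_{\sup}\le2^{11}\Big(\frac{\|h\|}{\sqrt k}+\frac{\Xi(h)}k\Big).$$

*Proof.* Fix a unit vector $v$, and put $u=\bar v$ and $\Pi=I-vv^*$. Thus $y=(u^Ty)v+\Pi y$ for every $y\in\mathbb C^d$. The map

$$V_jy\equiv j^{-1/2}\sum_{i=1}^jv^{\otimes(i-1)}\otimes\Pi y\otimes v^{\otimes(j-i)}$$

is a contraction, because the summands are orthogonal. For a symmetric tensor $f$ of order $j$ it follows that

$$|f(\Pi y,v,\dots,v)|=j^{-1/2}|f\cdot V_jy|\le j^{-1/2}\|f\|\,\|y\|.\tag{3.1}$$

Let $C$ be diagonal with $\|C\|_{\rm op}\le1$, and let $\|g\|\le1$. The symmetric tensor $f=h(g,\cdot,\dots,\cdot,v)$ has order $2k$. Its matrix is obtained from that of $h$ by multiplying on each side by a contraction, so $\|f\|\le\|h\|$ and $\|f\|_*\le\|h\|_*$.

Let $N$ be the $d\times d$ matrix of the form $(y,y')\mapsto f(\Pi y,\Pi y',v,\dots,v)$. By symmetry, $kN=V_k^TfV_k$. Since also $\|N\|_*\le\sqrt d\,\|N\|$, we obtain

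$$\|N\|_*\le\Xi(h)/k.\tag{3.2}$$

Splitting the slots occupied by $C$ and $g$ along $v$ and $v^\perp$ gives

$$\begin{aligned}h\cdot\big(C\otimes g\otimes v^{\otimes(2k-1)}\big)&=(u^TCu)f(v,\dots,v)+2f(\Pi Cu,v,\dots,v)+\operatorname{tr}(CN),\\ f(v,\dots,v)&=(g^Tu)\,h(v,\dots,v)+h(\Pi g,v,\dots,v).\end{aligned}$$

Hence, by (3.1) and (3.2),

$$\Big|h\cdot\big(C\otimes g\otimes v^{\otimes(2k-1)}\big)-(u^TCu)(g^Tu)\,h(v,\dots,v)\Big|\le\frac{3\|h\|}{\sqrt{2k}}+\frac{\Xi(h)}k.$$

Apply this to the two terms of the cubic $q$ in Lemma 3.2. Their pairings with $h$ sum to zero by admissibility. Thus $|q(u)|\,|h(v,\dots,v)|$ is at most twice the right hand side. Since $|q(u)|\ge1/256$, the lemma follows. ■

The operator norm tests $h$ against all products $f\otimes g$, of which pure powers are a special case. The next lemma reduces the general case to the special one, with no dependence on $d$.

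**Lemma 3.4 (random contraction)** *Let $h$ be symmetric of order $2D$, where $D=D'+\ell$ and $D',\ell\ge1$. There is a random symmetric tensor $h_\xi$ of order $2D'$, obtained by contracting $2\ell$ slots of $h$ with vectors, such that*

$$\mathbb E\|h_\xi\|^2=\|h\|^2,\qquad\mathbb E\|h_\xi\|_*^2\le\|h\|_*^2,\tag{3.3}$$

$$\|h\|_{\rm op}\le\big(\mathbb E\|h_\xi\|_{\sup}^2\big)^{1/2}+2\sqrt{D'/\ell}\;\|h\|.\tag{3.4}$$

*Proof.* **The contraction.** Let $P_j$ be the orthogonal projector that symmetrizes slots $j$ and $D+j$. These projectors commute and fix $h$. Let $\xi_1,\dots,\xi_\ell$ be independent standard complex Gaussian vectors multiplied by $2^{-1/4}$. Then $\mathbb E(\xi_j\otimes\xi_j)(\xi_j\otimes\xi_j)^*$ is the symmetrizer on two slots.

For any tensor $\psi$ of order $2D$, define $\psi_\xi$ by applying $\xi_j^*$ to slots $j$ and $D+j$, for each $j\le\ell$. Then

$$\mathbb E\langle\psi_\xi,\psi'_\xi\rangle=\langle\psi,P_1\cdots P_\ell\,\psi'\rangle.\tag{3.5}$$

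This gives the first part of (3.3). If $\psi$ has rank one as a matrix, then $\psi_\xi$ has rank at most one, so $\mathbb E\|\psi_\xi\|_*^2\le\|\psi\|^2$. Minkowski's inequality, applied to the singular value decomposition of $h$, gives the second part.

**One more pair of slots.** Choose unit tensors $f,g$ of order $D$ such that $\psi=f\otimes g$ satisfies $\langle h,\psi\rangle=\|h\|_{\rm op}$. We can take $f$ and $g$ symmetric, because the rows and columns of $h$ are symmetric tensors. The $\ell+1$ projectors

$$(I-P_j)\prod_{i\le\ell+1,\ i\ne j}P_i\qquad(1\le j\le\ell+1)$$

are mutually orthogonal. By symmetry, the images of $\psi$ under them have equal norms. Hence (3.5) yields

$$\mathbb E\|(I-P_{\ell+1})\psi_\xi\|^2\le1/(\ell+1).\tag{3.6}$$

**Approximation by a pure power.** Fix $\xi$ with $\psi_\xi=f_\xi\otimes g_\xi\ne0$. Write $f_\xi/\|f_\xi\|$ as a $d\times d^{D'-1}$ matrix $F$ and put $\rho=FF^*$. This positive semidefinite matrix has trace one, and does not depend on which slot indexes the rows. Define $\rho'$ from $g_\xi$ in the same way. Then

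$$\|(I-P_{\ell+1})\psi_\xi\|^2=\tfrac12(1-\operatorname{tr}\rho\rho')\,\|\psi_\xi\|^2.$$

Let $v$ be a unit eigenvector of $\rho_0=(\rho+\rho')/2$ for its largest eigenvalue $\lambda$. We have $\lambda\ge\operatorname{tr}\rho_0^2\ge\operatorname{tr}\rho\rho'$. The projector $I-(vv^*)^{\otimes2D'}$ is at most the sum, over the $2D'$ slots, of the projectors $I-vv^*$. So the component of $\psi_\xi$ orthogonal to $v^{\otimes2D'}$ has squared norm at most

$$2D'(1-\lambda)\|\psi_\xi\|^2\le4D'\|(I-P_{\ell+1})\psi_\xi\|^2.$$

Consequently

$$|\langle h_\xi,\psi_\xi\rangle|\le\|h_\xi\|_{\sup}\|\psi_\xi\|+2\sqrt{D'}\,\|h_\xi\|\,\|(I-P_{\ell+1})\psi_\xi\|.$$

By (3.5), $\mathbb E\langle h_\xi,\psi_\xi\rangle=\|h\|_{\rm op}$ and $\mathbb E\|\psi_\xi\|^2\le1$. The Cauchy–Schwarz inequality and (3.6) now give (3.4). ■

**Proposition 3.5 (no dominant singular value)** *Let $0<\eta<1$ and $\kappa=\lceil2^{26}\eta^{-2}\rceil$. Let $h$ be admissible of order $2D$, where $D=(\kappa+1)k+1$.*

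(i) *If $k=\kappa$, then $\|h\|_{\rm op}\le\eta\|h\|_*$.*

(ii) *If $k=\kappa\lceil\sqrt d\,\rceil$, then $\|h\|_{\rm op}\le\eta\|h\|$.*

*Proof.* Apply Lemma 3.4 with $D'=k+1$ and $\ell=\kappa k$. Each $h_\xi$ is admissible, and $\mathbb E\,\Xi(h_\xi)^2\le\Xi(h)^2$ by (3.3). Lemma 3.3 and Minkowski's inequality give

$$\|h\|_{\rm op}\le\Big(\frac{2^{11}}{\sqrt k}+2\sqrt{\frac2\kappa}\Big)\|h\|+\frac{2^{11}}k\,\Xi(h)\le\frac\eta2\|h\|+\frac{2^{11}}k\,\Xi(h).$$

For (i), bound both $\|h\|$ and $\Xi(h)$ by $\|h\|_*$. For (ii), use $\Xi(h)\le\sqrt d\,\|h\|$. ■

## 4 The measurement operators

### 4.1 A moment lift with a free center

Fix $d,D\ge2$. Let $n_0\le2d^D$ be the number of words of length at most $D$ over $\{1,\dots,d\}$, and let $n\ge n_0^2$. We index the first $n_0$ coordinates of $\mathbb R^n$ by these words. For a word $\alpha$, write $w^\alpha$ for the corresponding product of variables. For each monomial $\mathfrak m$ of degree at most $2D$, fix words $\alpha,\beta$ with $w^\alpha w^\beta=\mathfrak m$, and write $Y[\mathfrak m]=Y_{\alpha\beta}$.

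Given $a,z\in\mathbb R^d$ and $t,\Lambda\in\mathbb R$, consider the following linear equations in $Y\in\mathbb R^{n\times n}$:

$$\begin{aligned}
&Y_{ij}=0&&\text{outside the leading }n_0\times n_0\text{ block},\\
&Y_{\alpha\beta}-Y[w^\alpha w^\beta]=0&&\text{for all words }\alpha,\beta,\\
&Y[w_i^2\mathfrak m]+2z_i\Lambda Y[w_i\mathfrak m]+(z_i^2-a_i)\Lambda^2Y[\mathfrak m]=0&&\text{for }i\le d,\ \deg\mathfrak m\le2D-2,\\
&\textstyle\sum_iY[w_i\mathfrak m]+\big(\sum_iz_i-t\big)\Lambda Y[\mathfrak m]=0&&\text{for }\deg\mathfrak m\le2D-1,\\
&Y[1]=1.
\end{aligned}\tag{4.1}$$

We abbreviate these $O(n^2)$ equations as $\mathcal RY=e$. For a matrix $B$ with $m$ rows, put

$$\mathcal A=B\mathcal R,\qquad b=Be.\tag{4.2}$$

The entries of $(\mathcal A,b)$ are integer polynomials in $(a,t,z,\Lambda,B)$. When $m=O(n)$, a single program of length $n^{O(1)}$ computes all of them.

Now suppose that, for some $c\in\mathbb R^d$,

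$$a_i=c_i^2\quad(i=1,\dots,d),\qquad t=c_1+\dots+c_d.\tag{4.3}$$

Define $x\in\mathbb R^n$ by $x_\alpha=\Lambda^{|\alpha|}(c-z)^\alpha$, with zeros in the remaining coordinates. The point $w=c-z$ satisfies $(w_i+z_i)^2=a_i$ and $\sum_i(w_i+z_i)=t$. Hence the rank-one matrix $X=xx^T$ solves (4.1), and $\mathcal AX=b$. Its entry in the row of the empty word and the column of the word $1$ is

$$X_{\emptyset,1}=\Lambda(c_1-z_1).\tag{4.4}$$

### 4.2 Verification of the recovery conditions

We use one published result [4, Theorem 2.3]: for each integer $s\ge1$ and each $\varepsilon\in(0,1)$ there is an integer $C_1$ such that, for every $n$, some linear map $\mathcal G:\mathbb R^{n\times n}\to\mathbb R^{C_1n}$ satisfies (R) with order $s$ and constant $\varepsilon$.

If $\varepsilon\le1/2$, any operator with this property satisfies the familiar estimate

$$\|H\|\le3s^{-1/2}\|H\|_*\qquad(H\in\ker\mathcal G).\tag{4.5}$$

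Indeed, split $H=H_0+H_1+\cdots$ into successive groups of $s$ singular values, in decreasing order. Then $\sum_{j\ge1}\|H_j\|\le\|H\|_*/\sqrt s$, while $\mathcal GH=0$ gives $\|H_0\|\le\sqrt3\sum_{j\ge1}\|H_j\|$.

**Proposition 4.1 (an open set of good operators)** *Fix $\delta\in(0,1)$, $r\ge1$, and one of the conditions* (S), (R). *There is a constant $C$ with the following property. For each $d\ge2$ one can choose $D\le C$ in case* (S), *or $D\le C\sqrt d$ in case* (R), *such that for every $n\ge n_0^2$ there are $m\le Cn$ and a nonempty open set of parameters $(c,z,\Lambda,B)$ on which the operator defined by* (4.2) *and* (4.3) *satisfies the chosen condition.*

*Proof.* Let $\eta>0$ be a small constant, to be fixed below. Take $D$ from part (i) of Proposition 3.5 in case (S), and from part (ii) in case (R). Set

$$c=z=(-\tfrac12,\dots,-\tfrac12),\qquad\Lambda=n_0/\eta,$$

and let $K=\ker\mathcal R$ at this point.

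**The kernel.** For $Y\in K$, define a linear functional $L$ on the polynomials of degree at most $2D$ by $L(\mathfrak m)=\Lambda^{-\deg\mathfrak m}Y[\mathfrak m]$. The homogeneous equations (4.1) say that $L$ vanishes on $1$, and on all multiples of $w_i^2-w_i$ and $\sum_iw_i$ of degree at most $2D$.

Let $h$ be the block of $Y$ indexed by words of length exactly $D$. It is a symmetric tensor of order $2D$. It is admissible, since under $L$ we may replace both $w_i^2w_j$ and $w_iw_j^2$ by $w_iw_j$, and $\sum_iw_i^2$ by $\sum_iw_i$.

A nonconstant monomial can be raised to degree $2D$ by repeating one of its variables, without changing its value under $L$. Every entry of $Y$ outside $h$ therefore has modulus at most $\|h\|/\Lambda$. Together these entries have Frobenius norm at most $\eta\|h\|$. Proposition 3.5 now gives, for all $Y\in K$,

$$\|Y\|_{\rm op}\le2\eta\|Y\|_*\ \text{ in case (S)},\qquad\|Y\|_{\rm op}\le2\eta\|Y\|\ \text{ in case (R)}.\tag{4.6}$$

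**The choice of $B$.** Write $Y^\circ$ for the leading $n_0\times n_0$ block of $Y$, extended by zeros when necessary. Let $P$ be the orthogonal projector onto $K^\perp$ in $\mathbb R^{n_0\times n_0}$. With $\mathcal G$ as above, put

$$\mathcal A_0Y=\big(PY^\circ,\ \mathcal G(Y-Y^\circ)\big).$$

This operator has $m=n_0^2+C_1n\le(C_1+1)n$ rows. It vanishes on $K$, so $\mathcal A_0=B\mathcal R$ for some $B$.

**Case (S).** Take $\varepsilon=1/2$. If $\mathcal A_0H=0$, then $H^\circ\in K$ and $H-H^\circ\in\ker\mathcal G$. We have $\|H^\circ\|_*\le\|H\|_*$ and $\|H^\circ\|^2\le\|H^\circ\|_{\rm op}\|H^\circ\|_*$. By (4.5) and (4.6),

$$\|H\|\le\big(\sqrt{2\eta}+6s^{-1/2}\big)\|H\|_*.$$

Choose $\eta$ and $s$ so that the factor is less than $\delta$. Then $\mathcal A_0$ has no zero on the compact set $\{H\mid\|H\|=1,\ \|H\|_*\le1/\delta\}$. The same holds for all nearby operators, and these satisfy (S).

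**Case (R).** Take $s=2r$, $\varepsilon=\delta/2$, and $\eta$ with $4\eta^2r\le\delta/2$. Let $\operatorname{rank}Y\le r$. For each $H\in K$ of unit norm, (4.6) gives

$$|\langle H,Y^\circ\rangle|\le\|H\|_{\rm op}\|Y^\circ\|_*\le2\eta\sqrt r\,\|Y^\circ\|.$$

Hence $(1-\delta/2)\|Y^\circ\|^2\le\|PY^\circ\|^2\le\|Y^\circ\|^2$. The matrix $Y-Y^\circ$ is orthogonal to $Y^\circ$ and has rank at most $2r$. So $\mathcal A_0$ satisfies (R) with constant $\delta/2$, and all nearby operators satisfy it with constant $\delta$.

In both cases, the continuity of $\mathcal A$ in $(c,z,\Lambda,B)$ provides the open set. ■

## 5 Lower bounds for exact recovery

**Lemma 5.1 (generic path)** *Let $U$ be a nonempty open subset of a real coordinate space. Let $\Phi$ be a polynomial map and $\varphi$ a polynomial, both with integer coefficients. Suppose that, for each rational $\theta\in U$, a computation tree outputs $\varphi(\theta)$ on input $\Phi(\theta)$ within $T$ steps. Then there are integer polynomials $P,Q$ in the input variables, with programs of length $O(T)$, such that*

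$$Q\circ\Phi\ne0,\qquad P\circ\Phi=\varphi\cdot(Q\circ\Phi).$$

*Proof.* We descend the tree while shrinking $U$. Each computed value is recorded as a formal fraction of polynomials in the inputs, whose denominator has no zero on $\Phi(U)$. An arithmetic step costs a bounded number of operations on numerators and denominators.

Consider the numerator of a divisor or of a tested value, composed with $\Phi$. At a division it cannot be the zero polynomial, since $U$ contains rational points. We remove its zeros from $U$. At a test it is either the zero polynomial or has constant sign on a smaller nonempty open set. In either case a single branch is followed on a nonempty open set.

Within $T$ steps we reach an output $P/Q$. The asserted identity holds at all rational points of a nonempty open set, and hence identically. ■

We can now prove the main theorem, which involves no complexity hypothesis.

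**Theorem 5.2 (exact recovery computes signed sums)** *Fix $\delta\in(0,1)$, $r\ge1$, and one of the conditions* (S), (R). *There are constants $C,\gamma>0$ such that the following holds for all large $n$. Suppose that an arithmetic algorithm recovers $X$ from $(\mathcal A,\mathcal AX)$ in at most $T$ steps, for every $X=xx^T$ with $x\in\mathbb Q^n\setminus\{0\}$ and every rational operator $\mathcal A$ that has at most $Cn$ rows and satisfies the chosen condition. Then $\sigma(d)\le(T+n)^{O(1)}$, where*

$$d=\lfloor n^\gamma\rfloor\ \text{ in case (S)},\qquad d=\Big\lfloor\gamma\Big(\frac{\log n}{\log\log n}\Big)^2\Big\rfloor\ \text{ in case (R)}.$$

*Proof.* **The instances.** Take $C$ and $D$ from Proposition 4.1. For small enough $\gamma$, both choices of $d$ give $n_0^2\le4d^{2D}\le n$. Write $y=(z,\Lambda,B)$, and let $U$ be the open set of parameters $(c,y)$ supplied by that proposition. At each rational point of $U$, the algorithm outputs the entry (4.4).

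**A formula for $c_1$.** Apply Lemma 5.1, and compose the resulting programs with the program for (4.2). We obtain $P,Q\in\mathbb Z[a,t,y]$ with programs of length $(T+n)^{O(1)}$. Under the substitution (4.3), $Q$ remains nonzero and $P$ becomes $\Lambda(c_1-z_1)Q$. This is a polynomial identity in $(c,y)$, so it no longer requires $z$ to be close to $c$.

**The signed sums.** Define

$$F(a,t,y)\equiv(P+\Lambda z_1Q)^2-a_1(\Lambda Q)^2.$$

Then $F$ vanishes under (4.3). It is not the zero polynomial: the second term has odd degree in $a_1$, whereas the first is zero or has even degree. It follows that

$$G(c,t,y)\equiv F(c_1^2,\dots,c_d^2,t,y)$$

is nonzero and vanishes when $t=c_1+\dots+c_d$. Since $G$ is even in each $c_i$, it vanishes at every signed sum.

Let $s=\tau(G)\le(T+n)^{O(1)}$. We can replace the $n^{O(1)}$ variables $y$ by integers in $[0,2^s]$ so that $G$ stays nonzero. Computing these integers takes $(T+n)^{O(1)}$ further operations, and the bound on $\sigma(d)$ follows. ■

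**Corollary 5.3 (cost of exact recovery)** *Let $T(n)$ be the cost of an arithmetic algorithm that meets the assumptions of Theorem 5.2 for all large $n$.*

(i) *In case* (S), *the factoring hypothesis implies that $T$ is not polynomially bounded.*

(ii) *In case* (S), *the $\tau$-conjecture implies $T(n)\ge\exp(n^{\Omega(1)})$.*

(iii) *In case* (R), *the $\tau$-conjecture implies $T(n)\ge\exp(\Omega((\log n/\log\log n)^2))$.*

*Proof.* Combine Theorem 5.2 with Proposition 2.2. For (i), note that each large $d$ equals $\lfloor n^\gamma\rfloor$ for some $n\le d^{O(1)}$. For (ii) and (iii), note that $2^d$ exceeds every fixed power of $n$ when $n$ is large. ■

To relate this to the convex relaxation, let $X$ have rank one and let $H\in\ker\mathcal A$. Mirsky's singular value inequality and (S) give

$$\|X+H\|_*\ge\|X\|_*+\|H\|_*-2\|H\|_{\rm op}\ge\|X\|_*+(1-2\delta)\|H\|_*.\tag{5.1}$$

Hence Corollary 5.3(i) has the following consequence.

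**Corollary 5.4 (nuclear norm minimization)** *Under the factoring hypothesis, no arithmetic algorithm of polynomial cost minimizes $\|X\|_*$ subject to $\mathcal AX=b$. This remains true if the minimizer is promised to be unique, rational and of rank one, and to satisfy $\|X+H\|_*\ge\|X\|_*+(1-2\delta)\|H\|_*$ on $\ker\mathcal A$, for any fixed $\delta\in(0,1/2)$.*

**Remark 5.5 (the answer is rational)** Suppose that (S) holds with fixed $\delta<1/2$. By (4.5), this covers (R) with order at least $37$ and constant at most $1/2$. The kernel then contains no nonzero real matrix of rank at most four. Taking real and imaginary parts shows that a rank-one solution $X$ is the only *complex* solution of rank at most one. If the data are rational, $X$ is therefore fixed by all automorphisms of $\mathbb C$, and so it is rational.

By (5.1), an approximate nuclear norm minimizer is close to $X$. The ellipsoid method followed by continued fraction rounding [7] thus finds $X$ in time polynomial in the bit lengths of $\mathcal A$, $b$ and $X$. Corollary 5.3 says that, under its hypotheses, the number of operations cannot be made polynomial in the dimensions alone. ■

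## 6 Comments and Conclusion

The proof indicates why the finite termination in [3] is tied to sparsity. Sparse vectors form a finite union of subspaces, and comparisons can choose the right subspace. On an irreducible family of rank-one instances, a single computation path yields a formula valid at the generic point of the whole family. That formula must also handle instances on which the guess is poor and no recovery condition has been imposed.

Besides the complexity hypotheses, the results have three limitations. First, root extraction is excluded, and so are exact singular value decompositions. Our instances can be solved by taking $d$ square roots of the parameters $a_i$, so a lower bound in that larger model would need a different construction. Second, our operators are structured, and we prove nothing about Gaussian measurements. Third, in case (R) our lift has size $\exp(O(\sqrt d\log d))$. This is why that case rests on the $\tau$-conjecture. A lift of polynomial size satisfying (R) would let it rest on factoring as well.
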